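# A short proof of the universal Jacobian spectrum of residual networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tarnowski, Warchoł, Jastrzębski, Tabor and Nowak found that the singular spectrum of the input-output Jacobian of a wide and deep residual network obeys a universal equation at initialization. The activation function enters it through a single number. We prove this result without free probability. We follow the trace of the resolvent through the layers while moving the spectral parameter along an explicit curve on the negative axis. A second-order expansion shows that this trace stays almost constant. The proof covers all biorthogonally invariant weights, bounded and unbounded derivatives of the activation, and the true dependence between activations and weights. It also gives an estimate at finite width and depth.

## I. Introduction

The singular values of the input-output Jacobian control how a network stretches gradients. When they concentrate near one, the network is said to have dynamical isometry. Tarnowski et al. [1] studied residual networks of width $N$ and depth $L$, with weight variance of order $1/(NL)$ and skip connections of strength $a$. Their main result is that, for large $N$ and $L$, the Green's function of the squared singular values satisfies

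$$
a^{2L}G(z)=\big(zG(z)-1\big)\exp\Big[\frac{c}{a^2}\big(1-2zG(z)\big)\Big]. \tag{1}
$$

The *effective cumulant* $c$ is the only quantity in (1) that depends on the activation function or the weight ensemble. We give an elementary proof of this statement.

### A. Related work

The derivation in [1] extends the feedforward theory of Pennington, Schoenholz and Ganguli [2]. It treats the layers as free, finds the S-transform of one layer from a matrix-valued Schwinger–Dyson equation for $R$-diagonal operators, and multiplies the results. Ling, He and Qiu [3] reach the same equation for $a=1$ through symmetrized R-transforms, assuming that the forward and backward passes use independent weights.

The derivatives of the activations do depend on the weights, so freeness requires proof. For feedforward networks of fixed depth, this dependence was handled by Pastur [4] and Yang [5] with Gaussian weights, and by Collins and Hayase [6] with orthogonal weights. The shortest rigorous route to (1) that we know adapts one of these theorems, applies the multiplicativity of the S-transform, and then takes a limit of free convolutions. From [6] we borrow the use of rotations that fix the signal entering a layer.

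The limit law is a dilation of the free log-normal law of Bercovici and Voiculescu [7], studied further by Biane [8]. Products of independent matrices near the identity are treated in [9, 10], and rates in the free multiplicative central limit theorem in [11].

Following a resolvent along the characteristics of a Burgers equation is also an established method. Von Soosten and Warzel [12] apply it to Wigner matrices. Li, de Dios Pont, Nica and Roy [13] derive the free log-normal law from a geometric Dyson Brownian motion, using characteristics on the negative axis to prove uniqueness. We apply this idea directly to the finite product, with the step-by-step error count of Lindeberg's proof of the central limit theorem.

### B. Our results

The proof rests on one inequality, Lemma 2: along a suitable curve, each layer pulls the resolvent trace toward its predicted value, up to a third-order error and an error of order $1/N$. Summing over the layers gives (1).

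The inequality needs only a geometric series, Hölder's inequality, and invariance under permutations and sign changes. We use no asymptotic freeness, no R- or S-transform, no stochastic calculus and no bound on the norm of the Jacobian.

The derivation in [1] does not list hypotheses or a mode of convergence, so we supply both. Theorem 1 proves (1) for an arbitrary activation function, provided the residual branches are small. Theorem 2 verifies this condition in the setting of [1] and proves the mean field formula for $c$ given there.

### C. Structure of the paper

Section II defines the network and records its symmetry. Section III A proves the universal equation, and Section III B evaluates $c$. Section IV treats batch normalization, and Section V discusses the scope of the result. The appendices locate the spectral edges and justify the signal propagation formulas.

## II. The model

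Fix $a\neq0$ and let $N\ge2$. The network is

$$
x^l=\phi(h^l)+a\,x^{l-1},\qquad h^l=W^lx^{l-1}+b^l,\qquad l=1,\dots,L,
$$

where $x^l\in\mathbb R^N$ and $\phi$ acts entrywise. The input, the weight matrices and the bias vectors are independent. Each $b^l$ has i.i.d. entries. The law of each $W^l$ is invariant under left and right multiplication by orthogonal matrices, as it is for Gaussian and scaled Haar orthogonal weights.

We take $\phi$ and $\phi'$ to be Borel functions, assigning any value to $\phi'$ where $\phi$ is not differentiable. The Jacobian is

$$
J=(a+D^LW^L)\cdots(a+D^1W^1),\qquad D^l=\operatorname{diag}\phi'(h^l).
$$

Let $\mu$ be the empirical eigenvalue distribution of $a^{-2L}JJ^\top$. The Green's function of a measure $\nu$ is $G_\nu(z)=\int(z-\lambda)^{-1}d\nu(\lambda)$.

We write $\operatorname{tr}=N^{-1}\operatorname{Tr}$, $|X|=(X^\top X)^{1/2}$ and $\|X\|_k=(\operatorname{tr}|X|^k)^{1/k}$. The operator norm is $\|X\|$. The constant $C$ and all constants in $O(\cdot)$ are absolute. Define

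$$
\varepsilon(X)=\operatorname{tr}|X|^3+\frac{\|X\|}{N},\qquad
\hat c=\sum_{l=1}^L\operatorname{tr}|D^lW^l|^2,\qquad
\mathcal E=\sum_{l=1}^L\varepsilon(D^lW^l).
$$

Thus $\hat c$ is the effective cumulant before averaging, and $\mathcal E$ is the analogue of the error term in Lyapunov's central limit theorem.

### A. Symmetry of a single layer

Call a random matrix $X$ *balanced* if there is a deterministic unit vector $u$ with the following property. The matrix $\Pi XV$ has the same law as $X$ for every permutation matrix $\Pi$ and every orthogonal $V$ with $Vu=u$.

Given the input and the first $l-1$ layers, $D^lW^l$ is balanced. To see this, take $u$ parallel to $x^{l-1}$, or arbitrary if $x^{l-1}=0$. The substitution $(W^l,b^l)\to(\Pi W^lV,\Pi b^l)$ preserves the conditional law. It sends $h^l$ to $\Pi h^l$, hence $D^l$ to $\Pi D^l\Pi^\top$, and hence $D^lW^l$ to $\Pi D^lW^lV$.

This is the only property of the network used in the proof of Theorem 1.

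## III. Spectral properties of the Jacobian

### A. Spectral analysis

**Theorem 1.** *For each $t\ge0$ there is exactly one probability measure $\nu_t$ on $[0,\infty)$ whose Green's function satisfies*

$$
G=(zG-1)\,e^{t(1-2zG)},\qquad z\in\mathbb C\setminus[0,\infty). \tag{2}
$$

*It depends continuously on $t$. Consider a sequence of networks in which $N$, $L$, $\phi$ and the distributions may vary. If $\hat c$ tends to a constant $c$ and $\mathcal E\to0$, both in probability, then $\mu\to\nu_{c/a^2}$ weakly in probability.*

Undoing the factor $a^{-2L}$ in the definition of $\mu$ turns (2), with $t=c/a^2$, into (1). The averaged Green's function of $\mu$ converges as well, by bounded convergence.

Equation (2) becomes explicit on the negative axis. With $z=-s$ and $g=zG(z)$, it reads

$$
s=s_t(g):=\frac{g}{1-g}\,e^{(2g-1)t},\qquad 0<g<1. \tag{3}
$$

We will therefore fix $g$, move $s$ along (3) as layers are added, and show that $zG(z)$ stays near $g$. We need four averages.

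**Lemma 1.** *Let $X$ be balanced with $\|X\|\le1$. Let $M,M'$ be deterministic symmetric matrices of norm at most $1$. Then each of*

$$
\mathbb E\operatorname{tr}MX,\qquad
\mathbb E(\operatorname{tr}MX)^2,\qquad
\mathbb E\operatorname{tr}MXM'X,
$$

$$
\mathbb E\operatorname{tr}MX^\top M'X-\operatorname{tr}M\,\operatorname{tr}M'\;\mathbb E\operatorname{tr}X^\top X
$$

*is $O(\mathbb E\|X\|/N)$.*

*Proof.* Use an orthonormal basis whose first vector is $u$, and put $Z=MX$ and $Z'=M'X$. The joint law of $Z,Z'$ is unchanged if we permute columns $2,\dots,N$, or change their signs, in both matrices at once. The sign changes give

$$
\mathbb E\operatorname{Tr}Z=\mathbb EZ_{11},\qquad
\mathbb E(\operatorname{Tr}Z)^2=\sum_i\mathbb EZ_{ii}^2,\qquad
\mathbb E\operatorname{Tr}ZZ'=\sum_i\mathbb EZ_{ii}Z'_{ii}.
$$

For $i\ge2$, the permutations give

$$
\mathbb EZ_{ii}^2=\frac1{N-1}\sum_{j\ge2}\mathbb EZ_{ij}^2\le\frac{\mathbb E\|X\|^2}{N-1}.
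$$

Hence $\sum_i\mathbb EZ_{ii}^2\le2\,\mathbb E\|X\|^2$, and likewise for $Z'$. With Cauchy–Schwarz, this proves the first three bounds.

For the fourth, suppose that $A=\alpha+\beta vv^\top$ with $v$ a unit vector. Then $|\beta|\le2\|A\|$, so

$$
\operatorname{tr}MA-\operatorname{tr}M\operatorname{tr}A=\frac{\beta}{N}\,(v^\top Mv-\operatorname{tr}M)=O(\|A\|/N). \tag{4}
$$

The matrix $A=\mathbb E X^\top M'X$ has this form with $v=u$, because it commutes with the signed permutations just used. The matrix $A'=\mathbb EXX^\top$ has this form with $v$ proportional to $(1,\dots,1)$ in the original basis, because it commutes with every $\Pi$. Both have norm at most $\mathbb E\|X\|^2$, and $\operatorname{tr}A=\operatorname{tr}M'A'$. Apply (4) to $(M,A)$ and then to $(M',A')$. ∎

**Lemma 2.** *Fix $g\in(0,1)$ and a positive semidefinite matrix $B$, and put*

$$
f(X)=\operatorname{tr}\Big[1+e^{(1-2g)\operatorname{tr}X^\top X}\,(1+X)B(1+X)^\top\Big]^{-1}.
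$$

*If $X$ is balanced, then*

$$
\mathbb E\big(f(X)-g\big)^2\le\big(f(0)-g\big)^2+C\,\mathbb E\,\varepsilon(X).
$$

*Proof.* Suppose first that $\|X\|\le1/10$. Put

$$
P=(1+B)^{-1},\qquad Q=1-P,\qquad R=PQ,\qquad p=\operatorname{tr}P=f(0).
$$

The matrices $P,Q,R$ are symmetric, with spectra in $[0,1]$. Put also

$$
\delta=\operatorname{tr}X^\top X,\qquad \theta=(1-2g)\delta,\qquad \kappa=\|X\|_3,
$$

so that $|\theta|\le\delta\le\kappa^2$. The matrix $H=e^\theta(1+X)^\top(1+X)-1$ has norm at most $1/2$.

Reversing the order of two factors does not change the spectrum of their product, so $f(X)=\operatorname{tr}[1+B(1+H)]^{-1}$. Since $1+B(1+H)=(1+B)(1+QH)$, the geometric series gives

$$
f(X)=\operatorname{tr}\big[(1+QH)^{-1}P\big]=p-\operatorname{tr}RH+\operatorname{tr}RHQH+O(\|H\|_3^3).
$$

The remainder here is $-\operatorname{tr}[(QH)^3(1+QH)^{-1}P]$, bounded by Hölder's inequality.

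With $S=X+X^\top$, we have

$$
H=S+X^\top X+\theta+F,\qquad F=(e^\theta-1)(S+X^\top X)+e^\theta-1-\theta .
$$

Thus $\|F\|_3=O(\kappa^3)$, $\|H\|_3=O(\kappa)$ and $\|H-S\|_{3/2}=O(\kappa^2)$. Another use of Hölder's inequality yields

$$
f(X)-p=-2\operatorname{tr}RX-\theta\operatorname{tr}R-\operatorname{tr}RX^\top X+\operatorname{tr}RSQS+O(\kappa^3), \tag{5}
$$

where

$$
\operatorname{tr}RSQS=2\operatorname{tr}RXQX+\operatorname{tr}RX^\top QX+\operatorname{tr}QX^\top RX .
$$

Average (5) using Lemma 1 and $\operatorname{tr}Q=1-p$:

$$
\begin{aligned}
\mathbb E f(X)-p&=\big[(2g-1)-1+2(1-p)\big]\operatorname{tr}R\;\mathbb E\delta+O(\mathbb E\varepsilon(X))\\
&=-2(p-g)\operatorname{tr}R\;\mathbb E\delta+O(\mathbb E\varepsilon(X)).
\end{aligned} \tag{6}
$$

The main term points from $p$ toward $g$. Equation (5) also shows that $f(X)-p=-2\operatorname{tr}RX+O(\kappa^2)$, so Lemma 1 gives $\mathbb E(f(X)-p)^2=O(\mathbb E\varepsilon(X))$. Expanding the square,

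$$
\mathbb E\big(f(X)-g\big)^2=(p-g)^2\big(1-4\operatorname{tr}R\;\mathbb E\delta\big)+O(\mathbb E\varepsilon(X)).
$$

Since $\operatorname{tr}R\ge0$, this proves the lemma when $\|X\|\le1/10$.

For general $X$, form $X_0$ by setting the singular values above $1/10$ to zero. Then $X_0$ is balanced and $\varepsilon(X_0)\le\varepsilon(X)$. The difference $X-X_0$ has rank $r\le10^3N\operatorname{tr}|X|^3$, and $\operatorname{tr}X^\top X$ decreases by at most $10\operatorname{tr}|X|^3$.

With the exponential factor in $f$ held fixed, replacing $X$ by $X_0$ changes the inverse matrix by a matrix of rank at most $2r$ and norm at most $1$. The change of the exponent is controlled by

$$
\Big|\frac{d}{d\theta}(1+e^\theta\lambda)^{-1}\Big|\le\frac14\qquad(\lambda\ge0). \tag{7}
$$

Hence $f(X)-f(X_0)=O(\operatorname{tr}|X|^3)$. As $f$ and $g$ lie in $[0,1]$, the inequality for $X_0$ implies the one for $X$. ∎

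*Proof of Theorem 1.* For a measure $\nu$ on $[0,\infty)$ and $s>0$, write

$$
\gamma_\nu(s)=-sG_\nu(-s)=\int\frac{s}{s+\lambda}\,d\nu(\lambda).
$$

Fix $g\in(0,1)$ and define

$$
X_l=\frac{D^lW^l}{a},\qquad J_l=(1+X_l)\cdots(1+X_1),\qquad
t_l=\sum_{k\le l}\operatorname{tr}X_k^\top X_k,\qquad B_l=\frac{J_lJ_l^\top}{s_{t_l}(g)} .
$$

Let $p_l=\operatorname{tr}(1+B_l)^{-1}$. Since $B_0=(1-g)/g$, we have $p_0=g$. Taking $B=B_{l-1}$ in Lemma 2 gives $f(0)=p_{l-1}$ and $f(X_l)=p_l$. Apply the lemma conditionally on the preceding layers and sum over $l$:

$$
\mathbb E\Big(\gamma_\mu\big(s_{\hat c/a^2}(g)\big)-g\Big)^2=\mathbb E(p_L-g)^2\le C\sum_{l=1}^L\mathbb E\,\varepsilon(X_l). \tag{8}
$$

The theorem assumes only convergence in probability, so we stop the sum. Given $\eta>0$, replace $X_l$ by zero whenever $\sum_{k\le l}\varepsilon(X_k)>\eta$. The new matrices are still conditionally balanced, because $\varepsilon(\Pi XV)=\varepsilon(X)$. Applying the same argument to them gives

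$$
\mathbb E(p_L-g)^2\le C\eta+\mathbb P\Big(\sum_l\varepsilon(X_l)>\eta\Big).
$$

Since $a$ is fixed and $\mathcal E\to0$, it follows that $p_L\to g$ in probability. By (7), we may replace $\hat c/a^2$ by its limit $t=c/a^2$.

The map $s_t$ is a continuous increasing bijection from $(0,1)$ onto $(0,\infty)$. We have therefore proved

$$
\gamma_\mu(s)\to s_t^{-1}(s)\quad\text{in probability, for every }s>0. \tag{9}
$$

What remains is the usual continuity argument for Stieltjes transforms. Every subsequence has a further subsequence along which (9) holds almost surely for all rational $s$. By Helly's theorem, these measures have vague limit points. Any such point $\nu$ satisfies $\gamma_\nu=s_t^{-1}$, and letting $s\to\infty$ shows that it has mass one. Since $G_\nu$ is analytic, its values on the negative axis determine $\nu$. Call this measure $\nu_t$. Then $\mu\to\nu_t$ weakly in probability.

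Every $t\ge0$ arises in this way: take $a=1$, $\phi(x)=x$, $N=L$, and Haar orthogonal weights multiplied by $\sqrt{t/L}$. For a probability measure on $[0,\infty)$, equation (2) on the negative axis is equivalent to $\gamma_\nu=s_t^{-1}$. By analyticity it then holds on all of $\mathbb C\setminus[0,\infty)$. This proves existence and uniqueness. Finally, $s_t^{-1}(s)$ is continuous in $t$, so the same Helly argument shows that $\nu_t$ is too. ∎

### B. Signal propagation

We now check the hypotheses of Theorem 1 when $N\to\infty$ first and $L\to\infty$ afterwards, as in [1]. Write $\langle v\rangle=N^{-1}\sum_iv_i$, with powers and products of vectors taken entrywise. Let $\mathcal Dy$ be the standard Gaussian measure.

Given $\sigma_W>0$, $\sigma_b\ge0$ and $r_0>m_0^2$, define

$$
\begin{aligned}
q^l&=\sigma_W^2\,r_{l-1}/L+\sigma_b^2,\\
m_l&=a\,m_{l-1}+\int\!\mathcal Dy\,\phi(\sqrt{q^l}\,y),\\
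r_l&=a^2r_{l-1}+2a\,m_{l-1}\int\!\mathcal Dy\,\phi(\sqrt{q^l}\,y)+\int\!\mathcal Dy\,\phi(\sqrt{q^l}\,y)^2,
\end{aligned} \tag{10}
$$

and

$$
c_L=\frac{\sigma_W^2}{L}\sum_{l=1}^L\int\!\mathcal Dy\,\phi'(\sqrt{q^l}\,y)^2. \tag{11}
$$

For $m_0=0$ and $r_0=1$, eliminating $m_l$ and $r_l$ gives the recursion for $q^l$ in [1]. Since $r_l-m_l^2\ge a^2(r_{l-1}-m_{l-1}^2)$, every $q^l$ is positive.

We assume the following, with $K$ independent of $l$, $L$ and $N$. Limits are in probability as $N\to\infty$ at fixed $L$.

1. The weights satisfy $L\operatorname{tr}|W^l|^2\to\sigma_W^2$ and $L^3\,\mathbb E\operatorname{tr}|W^l|^6\le K$.
2. The biases are centered Gaussian with variance $\sigma_b^2$. The input satisfies $\langle x^0\rangle\to m_0$ and $\langle(x^0)^2\rangle\to r_0$.
3. The functions $\phi,\phi'$ are continuous almost everywhere and bounded in absolute value by $Ke^{K|x|}$. Moreover, $\int\mathcal Dy\,\phi'(\sqrt{q^l}y)^6\le K$.

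Gaussian and orthogonal weights with entry variance $\sigma_W^2/(NL)$ satisfy the first assumption. The sixth-moment bounds make precise the uniformity in depth that [1] uses when discarding higher cumulants. The bound on $\phi'$ is automatic when $\phi'$ is bounded. In particular, every activation considered in [1] is covered: linear, ReLU, leaky ReLU, hard tanh, tanh, sigmoid and SELU.

**Theorem 2.** *Under these assumptions, let $d$ be the Lévy distance. For every $\eta>0$,*

$$
\lim_{L\to\infty}\ \limsup_{N\to\infty}\ \mathbb P\big(d(\mu,\nu_{c_L/a^2})>\eta\big)=0 .
$$

*Proof.* The law of large numbers proved in Appendix B gives, at fixed $L$,

$$
\hat c\to c_L,\qquad \operatorname{tr}(D^l)^6\to\int\!\mathcal Dy\,\phi'(\sqrt{q^l}\,y)^6\le K. \tag{12}
$$

The numbers $c_L$ are bounded by $\sigma_W^2K^{1/3}$. From $\|DW\|_3\le\|D\|_6\|W\|_6$ and $\|D^lW^l\|^2\le N\hat c$, we obtain

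$$
\mathcal E\le L^{-3/2}\sum_{l=1}^L\Big[\operatorname{tr}(D^l)^6+L^3\operatorname{tr}|W^l|^6\Big]+L\sqrt{\hat c/N}.
$$

Choose $N_0(L)\ge L^3$ so large that, for $N\ge N_0(L)$, the following holds with probability at least $1-1/L$: we have $|\hat c-c_L|\le1/L$, and $\operatorname{tr}(D^l)^6\le2K$ for all $l$.

Along any sequence with $L\to\infty$ and $N\ge N_0(L)$, we then have $\hat c-c_L\to0$ and $\mathcal E\to0$ in probability. The weight terms in $\mathcal E$ are handled by Markov's inequality. Every subsequence has a further subsequence on which $c_L$ converges. There, Theorem 1 and the continuity of $\nu_t$ give $d(\mu,\nu_{c_L/a^2})\to0$ in probability. As the sequence was arbitrary, the theorem follows. ∎

For example, if $\phi(x)=\max(\alpha x,x)$ with $0\le\alpha\le1$, then (11) gives $c_L=\sigma_W^2(1+\alpha^2)/2$.

## IV. Comment on batch normalization

With the batch statistics held fixed under differentiation, as in [1], batch normalization replaces $D^lW^l$ by $D^l\Lambda^lW^l$ for a diagonal matrix $\Lambda^l$. Suppose the batch has $n<N$ elements and all neurons start with the same scale and shift parameters. The symmetry of Section II A then holds for all $V$ that fix pointwise an $n$-dimensional subspace containing the incoming batch.

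In the proof of Lemma 1, choose the first $n$ basis vectors in this subspace. The entries $Z_{11},Z'_{11}$ are replaced by $n\times n$ corners. These contribute at most $n\mathbb E\|X\|$, $n^2\mathbb E\|X\|^2$ and $n\mathbb E\|X\|^2$ to the three unnormalized averages. The remaining diagonal terms are bounded as before, and $A$ is a scalar matrix plus a matrix of rank at most $n$.

Thus Lemma 1 holds with $n/N$ in place of $1/N$. Theorem 1 follows for the new branches, with $n\|X\|/N$ in place of $\|X\|/N$ in $\varepsilon$.

The remark in [1] about skip connections that bypass several layers is covered as well. A branch $D_kW_k\cdots D_1W_1$ inherits the right invariance from its first layer and the permutation invariance from its last. It is therefore balanced, and Theorem 1 applies with $L$ counting the branches.

## V. Synopsis and discussion

Universality comes from equation (6). To second order, a balanced layer affects the mean resolvent trace only through $\operatorname{tr}X^\top X$. These quantities add up to $\hat c/a^2$, and everything else about the activation and the weights goes into the error. Some control of that error is necessary. If every $D^l$ has only $o(N/L)$ nonzero entries, then $a^{-L}J-1$ has rank $o(N)$, and $\mu$ tends to the point mass at $1$ whatever $\hat c$ may be.

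Estimate (8) holds at every width and depth. For bounded $\phi'$ and Gaussian or orthogonal weights, its right side is at most a constant times $L^{-1/2}+L^{1/2}/N$. Theorem 1 then applies to every joint limit with $L\to\infty$ and $L=o(N^2)$ along which $\hat c$ converges to a constant.

For $a=1$, the support of the limit law shrinks to $\{1\}$ as $c\to0$, by Appendix A. This is the dynamical isometry asserted in [1]. It concerns the spectral distribution and does not exclude outliers. Take ReLU with $a=1$, $\sigma_b=0$, $m_0=0$ and $r_0=1$. Then $Jx^0=x^L$, while (10) gives $m_1>0$ and

$$
m_L\ge\beta(1+\beta)^{L-1},\qquad \beta=\frac{\sigma_W}{\sqrt{2\pi L}}.
$$

Since $|x^L|/|x^0|\to\sqrt{r_L}\ge m_L$, the largest singular value diverges in the limit of Theorem 2.

## Appendix A: Edges of the spectrum

For completeness we recover the known spectral edges [1, 8]. Let $t>0$. Equation (2) says that $g=zG(z)$ satisfies

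$$
z=z(g):=\frac{g}{g-1}\,e^{t(2g-1)},\qquad\text{where}\qquad
z'(g)=\frac{2tg(g-1)-1}{(g-1)^2}\,e^{t(2g-1)} .
$$

The critical points are $g_\pm=\frac12\big(1\pm\sqrt{1+2/t}\big)$, and the critical values are

$$
z_\pm=\Big(1+t\pm\sqrt{t(t+2)}\Big)\,e^{\pm\sqrt{t(t+2)}} .
$$

As $g$ runs from $g_-$ to $g_+$, the value $z(g)$ decreases from $z_-$ to $-\infty$, passes through a simple pole, and decreases from $+\infty$ to $z_+$. The inverse function is therefore real and analytic along the arc $(\mathbb R\cup\{\infty\})\setminus[z_-,z_+]$ of the Riemann sphere. It vanishes at $z=0$.

By (3), this inverse equals $zG_{\nu_t}(z)$ for $z<0$, and by analytic continuation the two agree on both sides of the whole arc. Stieltjes inversion shows that $\nu_t$ is supported in $[z_-,z_+]$. The derivative of the inverse is unbounded at $z_\pm$, so both points belong to the support. Finally, $z_\pm\to1$ as $t\to0$.

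## Appendix B: Derivation of the signal propagation

We prove (12). Fix $L$. All limits are in probability as $N\to\infty$, unless stated otherwise.

For $v$ uniform on the unit sphere and $M$ symmetric, the fourth moments of $v$ give

$$
\mathbb E(v^\top Mv-\operatorname{tr}M)^2\le\frac2N\operatorname{tr}M^2 .
$$

By assumption 1, $L\operatorname{tr}|W^l|^2\to\sigma_W^2$ in mean square. Invariance of $W^l$ therefore implies, uniformly over unit vectors $v$ independent of $W^l$,

$$
L\,|W^lv|^2\to\sigma_W^2,\qquad L\,|(W^l)^\top v|^2\to\sigma_W^2\qquad\text{in mean square}. \tag{13}
$$

We show by induction that $\langle x^l\rangle\to m_l$ and $\langle(x^l)^2\rangle\to r_l$. Assume this for $x=x^{l-1}$, and write $h=h^l$ and $q=q^l$. By (13) and the independence of the Gaussian bias, $\langle h^2\rangle\to q$.

Given $x$, the vector $h$ is rotationally invariant. After enlarging the probability space, we can write $h=\rho\xi$, where $\xi$ is a standard Gaussian vector independent of $x$ and $\rho=|h|/|\xi|\to\sqrt q$.

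Let $\psi$ be $\phi$ or a power of $\phi'$, and put

$$
\omega_\eta(y)=\sup_{|\rho'-\sqrt q|\le\eta}\big|\psi(\rho'y)-\psi(\sqrt q\,y)\big|^2 .
$$

By assumption 3 and dominated convergence, $\int\mathcal Dy\,\omega_\eta(y)\to0$ as $\eta\to0$. On the event $|\rho-\sqrt q|\le\eta$, the average $\langle(\psi(h)-\psi(\sqrt q\xi))^2\rangle$ is at most $\langle\omega_\eta(\xi)\rangle$. It therefore tends to zero.

By Cauchy–Schwarz, we may now replace $h$ by $\sqrt q\,\xi$ in the following averages. Chebyshev's inequality, conditionally on $x$, then gives

$$
\begin{aligned}
\langle\psi(h)\rangle&\to\int\!\mathcal Dy\,\psi(\sqrt q\,y),\\
\langle\psi(h)^2\rangle&\to\int\!\mathcal Dy\,\psi(\sqrt q\,y)^2,\\
\langle x\,\psi(h)\rangle&\to m_{l-1}\int\!\mathcal Dy\,\psi(\sqrt q\,y).
\end{aligned}
$$

Taking $\psi=\phi$ in these limits and using $x^l=\phi(h)+ax$ completes the induction, by (10). Taking $\psi=(\phi')^3$ gives the second limit in (12).

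For the first limit, let $e_1,\dots,e_N$ be the standard basis. Then

$$
L\operatorname{tr}|D^lW^l|^2=\frac1N\sum_i\phi'(h_i)^2\,L\,|(W^l)^\top e_i|^2 .
$$

This differs from $\sigma_W^2\langle\phi'(h)^2\rangle$ by at most

$$
\langle\phi'(h)^4\rangle^{1/2}\Big[\frac1N\sum_i\big(L\,|(W^l)^\top e_i|^2-\sigma_W^2\big)^2\Big]^{1/2}.
$$

The first factor has a finite limit, and the second tends to zero by (13). Summing over $l$ proves $\hat c\to c_L$. ∎
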